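# Minimal ReLU Networks Can Hide Any Stably Parallelizable Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far a minimal ReLU network can be from identifiable on an open set of parameters. Modulo scaling, we show that a closed connected manifold is the fiber component through every parameter of some open set if and only if it is homeomorphic to a stably parallelizable smooth manifold. Every such smooth manifold, including every exotic sphere, occurs up to diffeomorphism for minimal networks with two inputs and one output. With $L$ hidden layers of width $n$ and $N=nL$ neurons, a single fiber can contain $n^{(1/2-o(1))N^2}$ inequivalent copies of it, and we prove an upper bound of $N^{(1/2+o(1))N^2}$. The case of a point gives open sets with full functional dimension whose fibers are finite of this size. All functions are compared on the entire input space.

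## 1 Introduction

The realization map $\theta\mapsto f_\theta$ of a ReLU architecture is invariant under permutations and positive scalings of hidden neurons. A parameter is *identifiable* if these trivial symmetries account for its whole fiber. It is *minimal* if no strict subarchitecture realizes its function. The fiber is also the set of global minima of the population loss for the teacher $f_\theta$, whenever the input distribution has full support.

Grillo and Montúfar (2026) showed that all architectures with input and hidden widths at least two have an open set of identifiable parameters. They also found open sets of minimal parameters that are not identifiable. In their example, two neurons are always active, and a local action of $\mathrm{GL}_2$ produces a two-dimensional fiber. They ask for a classification of the redundancies that can persist in minimal networks. We consider the topological form of this problem:

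> *Which manifolds occur as fiber components on an open set of minimal parameters?*

The same work distinguishes identifiability from *finite identifiability*, where the fiber is finite modulo trivial symmetries. The rank of the Jacobian cannot tell these apart. This leads to a quantitative question:

> *How many inequivalent components can such a fiber have?*

We answer the first question for closed manifolds. For the second, we determine the leading constant in the exponent when width and depth grow with $L=n^{o(1)}$.

### 1.1 Our Contributions

1. **A Framework for Hiding Weights:** In Section 3, we build networks whose function reveals a chosen set of weights only through finitely many smooth equations and locally determines all other weights. This behavior survives perturbation of all parameters.

2. **Prescribed Fibers for Minimal Parameters:** Every closed connected stably parallelizable manifold occurs $n^{(1/2-o(1))N^2}$ times in the fibers of an open set of minimal parameters (Theorem 4.3). Examples include orientable surfaces, orientable three-manifolds and exotic spheres. A surface of genus two is not a homogeneous space, so persistent redundancy need not be the orbit of any Lie group.

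3. **Finite Identifiability $\neq$ Identifiability:** On an open set with full functional dimension, the fibers are finite with at least $n^{(1/2-o(1))N^2}$ classes (Corollary 4.4). For comparison, there are at most $n^N$ neuron permutations.

4. **Optimality:** In Section 5, we show that no other closed manifold persists (Theorem 5.1) and that the constant $1/2$ cannot be increased (Theorem 5.2).

### 1.2 Related Work

**Identifiability and Fibers.** Phuong and Lampert (2020), Rolnick and Kording (2020) and Grigsby et al. (2023) recover weights from breakpoints, and our local rigidity argument follows this idea. Our proof of minimality adapts the dimension comparison of Grillo and Montúfar (2026). Grigsby et al. (2022) give individual disconnected fibers.

The closest description of fibers on open sets is by Gegenfurtner et al. (2026). For three-layer bottleneck networks, they reduce generic fibers to matrix factorizations, translations of hidden hyperplanes and sign flips. Our results show that no comparably short list exists for general architectures.

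We combine two mechanisms listed by Grigsby et al. (2023): neurons that are not active together, and later layers that erase earlier structure. Their experiments use functional dimension to probe hidden symmetries. Bona-Pellissier et al. (2022) prove that full Jacobian rank implies local identifiability. Corollary 4.4 measures the gap between this test and global identifiability.

**Universality.** Encoding polynomial systems in geometric constraints goes back to Mnëv (1988). Bertschinger et al. (2023) encode them in ReLU training problems, using specially designed finite data sets. Here the constraint is equality on all of $\mathbb R^d$, and the target ranges over an open set of parameters. This openness is the source of the obstruction in Theorem 5.1.

**Counting Arguments.** Our program uses the folding maps of Telgarsky (2016) and a multiplicative version of the digit extraction of Bartlett et al. (1998, 2019). Our upper bound uses their layerwise count of activation patterns.

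## 2 Preliminaries

**ReLU Networks.** Write $[n]=\{1,\dots,n\}$ and $[x]_+=\max(x,0)$. A parameter $\theta$ of the architecture $(n_0,\dots,n_{L+1})$ defines
$$a^{(0)}=x,\qquad z^{(\ell)}=W^{(\ell)}a^{(\ell-1)}+b^{(\ell)},\qquad a^{(\ell)}=[z^{(\ell)}]_+,\qquad f_\theta=z^{(L+1)}.$$
A hidden neuron is *active*, *inactive* or *critical* at $x$ if its preactivation is positive, negative or zero, respectively. Prescribing the set of active neurons turns each preactivation into a *formal expression*, which is affine in $x$ and polynomial in $\theta$.

Let $N$ be the number of hidden neurons and $D$ the number of parameters minus $N$. We write $\mathcal A(n,L)=(d,n,\dots,n,m)$ for the architecture with $L$ hidden layers of width $n$. A strict subarchitecture has the same depth, input and output, no larger hidden width, and at least one smaller hidden width.

**Fibers.** Parameters are *equivalent* if they differ by permutations and positive scalings. Let $\Sigma$ be the set of parameters whose hidden biases are all $\pm1$. It is a disjoint union of $2^N$ copies of $\mathbb R^D$. Every $\theta$ with nonzero hidden biases has a unique rescaling $\hat\theta\in\Sigma$. We set
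$$\mathcal S(\theta)=\{\eta\in\Sigma: f_\eta=f_\theta\text{ on }\mathbb R^{n_0}\}$$
and let $Z(\theta)$ be its connected component containing $\hat\theta$.

**Manifolds.** A manifold is *closed* if it is compact without boundary. A smooth manifold is *stably parallelizable* if its tangent bundle becomes trivial after adding a trivial bundle. For closed manifolds, this is equivalent to having an embedding in some Euclidean space with trivial normal bundle. All homotopy spheres have this property (Kervaire and Milnor, 1963).

**Semialgebraic Geometry.** We use standard facts from Bochnak et al. (1998) and van den Dries (1998). If a semialgebraic set is defined over a field $\mathbb K\subseteq\mathbb R$, then its components are defined over the real closure of $\mathbb K$. The transcendence degree over $\mathbb K$ of any of its points is at most its dimension.

Call $\theta$ *transcendental* if its coordinates are algebraically independent over $\mathbb Q$. Almost every parameter is transcendental. Hence a semialgebraic property shared by all transcendental points of an open set holds on a dense open subset of it.

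For transcendental $\theta$, let $\mathbb K$ be the field generated by the coordinates of $f_\theta(x)$, $x\in\mathbb Q^{n_0}$. Choose a transcendence basis $y_e=f_{\theta,i_e}(x_e)$, $e\in[\rho]$, among these generators. Put
$$X=\{\eta\in\Sigma: f_{\eta,i_e}(x_e)=y_e\text{ for all }e\}\supseteq\mathcal S(\theta).$$
Let $X^\circ\subseteq X$ be the subset where no neuron is critical at any $x_e$.

**Lemma 2.1.** *The set $X^\circ$ is a regular level set of dimension $D-\rho$, and $\dim(X\setminus X^\circ)<D-\rho$. Moreover, $\dim Z(\theta)=\dim\mathcal S(\theta)=D-\rho$.*

*Proof.* Fix the signs of the biases and the active neurons at each $x_e$. The evaluations become a polynomial map $P:\mathbb R^D\to\mathbb R^\rho$ over $\mathbb Q$. Each hidden preactivation becomes a polynomial $z$ with constant term $\pm1$, so $\dim\{z=0\}<D$.

The critical values of $P$ form a set of dimension less than $\rho$ defined over $\mathbb Q$. So do the values over which $\{z=0\}$ has a fiber of dimension at least $D-\rho$. Neither set contains $y$. This proves the first two claims and gives $\dim\mathcal S(\theta)\le D-\rho$.

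The affine pieces of $f_\theta$ have coefficients in $\mathbb K$, so $f_\theta$ and $\mathcal S(\theta)$ are defined over $\mathbb K$. The point $\hat\theta$ has transcendence degree $D$ over $\mathbb Q$, hence at least $D-\rho$ over $\mathbb K$. Therefore $\dim Z(\theta)\ge D-\rho$. ∎

**Lemma 2.2.** *Let $\theta$ be a transcendental parameter of $\mathcal A(n,L)$ with $L\ge2$. If $\dim Z(\theta)\le n$, then $\theta$ is minimal. If $\dim Z(\theta)=0$, then $\mathcal S(\theta)$ is finite and every realization of $f_\theta$ in $\mathcal A(n,L)$ has nonzero hidden biases.*

*Proof.* Let $\eta$ realize $f_\theta$ in an architecture whose value of $D$ is $D'$. Rescale its hidden biases into $\{0,\pm1\}$. Its coordinates generate a field containing $\mathbb K$, so $\rho\le D'$. If a hidden bias vanishes, we can also rescale that neuron to make one incoming weight rational, so $\rho<D'$. A strict subarchitecture has $D'\le D-n-1$. Both claims now follow from Lemma 2.1. ∎

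## 3 A Framework for Hiding Weights

If a network with scalar input and output is clipped to $[0,\delta]$, its values are visible only where they pass through this interval. Each affine passage reveals two numbers. We first formalize this. We then embed such a network in a larger one, where a second part of the input space reveals all the weights we do not wish to hide.

### 3.1 Programs and Windows

A *program* is a ReLU network with input $t\in[0,\infty)$ and scalar output, together with a possibly empty set of *table neurons* in each hidden layer. The *table weights* $w$ are all weights joining two table neurons. We denote the remaining weights and all biases by $\xi$, and the function by $g_{\xi,w}$.

**Definition 3.1.** Let $Y$ be a nonempty closed smooth manifold embedded in the space of table weights. The program $g_\xi$ *hides $Y$ at level $\delta>0$* if there is an even number $K$ of disjoint compact intervals in $(0,\infty)$, called *windows*, with the following properties.

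- **(H1)** For $w\in Y$, no hidden neuron is critical on any window. Thus $g$ is affine on each window, and its coefficients define a smooth map $\Phi$ into $\mathbb R^{2K}$ near $\{\xi\}\times Y$.
- **(H2)** The map $\Phi(\xi,\cdot)$ is constant on $Y$ and is a submersion at each point of $Y$. The codimension of $Y$ is $2K$.
- **(H3)** For $w\in Y$, on the closures of the $K+1$ complementary intervals we have alternately $g<0$ and $g>\delta$, starting with $g<0$. Moreover, $\lim_{t\to\infty}g(t)/t<0$.

**Lemma 3.2.** *Suppose that $g_\xi$ hides $Y$ at level $\delta$.*

1. *For $0<\delta'\le\delta$, the function $\min(\delta',[g_{\xi,w}]_+)$ is the same for all $w\in Y$. Every $w$ close enough to $Y$ that gives this function on the windows belongs to $Y$.*
2. *Let $w_0\in Y$ and let $O$ be a neighborhood of $Y$. For all $(\xi',w')$ near $(\xi,w_0)$, the program $g_{\xi'}$ hides a manifold $Y'\subseteq O$ that contains $w'$ and is diffeomorphic to $Y$. The level and the windows are unchanged.*

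*Proof.* On a bounded set of parameters, a perturbation of size $\epsilon$ changes every preactivation by
$$O\big(\epsilon(1+t)\big).\tag{1}$$
On the unbounded complementary interval, (H3) gives $g\le-c(1+t)$ for some $c>0$. Hence (H1) and (H3) hold on a neighborhood of $\{\xi\}\times Y$.

In this neighborhood, $g$ passes through all of $[0,\delta']$ on each window. So the clipped function and $\Phi$ determine each other. By (H2), $Y$ is open in its level set of $\Phi(\xi,\cdot)$. This proves the first claim.

Let $\operatorname{pr}$ be a tubular retraction onto $Y$. The map
$$(\xi',w)\mapsto\big(\xi',\Phi(\xi',w),\operatorname{pr}(w)\big)$$
is injective on the compact set $\{\xi\}\times Y$ and has invertible derivative there. It is therefore a diffeomorphism from a small neighborhood of this set onto a product $V\times V'\times Y$. Take for $Y'$ the preimage of $\{\xi'\}\times\{\Phi(\xi',w')\}\times Y$. ∎

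### 3.2 The Skeleton

Fix $d\ge2$, $m\ge1$ and a program with $L-5$ hidden layers of width at most $n-3$. We assign the following distinct roles in $\mathcal A(n,L)$.

- Neurons $1$ and $2$ of each hidden layer are *carriers*.
- The hidden neurons of the program are placed in layers $4,\dots,L-2$. Its output is a neuron $\mathsf g$ of layer $L-1$.
- Each of the layers $3,\dots,L-2$ has one *unit neuron*. The one in layer $3$ is called $\mathsf o$.
- We single out $\mathsf r$ in layer $2$, $\mathsf t$ in layer $3$, and $\mathsf h$ in layer $L$.

Every hidden neuron that is neither a carrier nor a table neuron is called *ordinary*.

Choose $0<\sigma_3<\dots<\sigma_L<1/4$. For $R>1$, put $\sigma_2=-R$ and $R'=10R+12$. For $c\in\{1,2\}$, define
$$p^{(1)}_c=x_c,\qquad p^{(2)}_c=R'-a^{(1)}_c,\qquad p^{(\ell)}_c=a^{(\ell-1)}_c+\sigma_{\ell-1}\quad(\ell\ge3).$$
The carriers have preactivations $z^{(1)}_c=R'-x_c$ and $z^{(\ell)}_c=p^{(\ell)}_c-\sigma_\ell$ for $\ell\ge2$. Consequently,
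$$p^{(2)}_c=\min(x_c,R'),\qquad p^{(\ell+1)}_c=\max(p^{(\ell)}_c,\sigma_\ell)\quad(\ell\ge2).\tag{2}$$

Every other neuron of layer $\ell$ has preactivation $\lambda(p^{(\ell)})$, with $\lambda$ given below. The thresholds $\tau$ are distinct within each layer.

| | $\ell$ even | $\ell$ odd |
|---|---|---|
| ordinary | $p_1+10p_2-\tau$, with $\tau\in(10,11)$ | $10p_1+p_2-\tau$, with $\tau\in(10,11)$ |
| table | $\tau-p_1-p_2$, with $\tau\in(3,4)$ | $p_1+p_2-\tau$, with $\tau\in(6,7)$ |

For $\mathsf r$, $\mathsf o$ and $\mathsf h$, we reverse the sign of $\lambda$. All output weights are $1$ and the output biases are $0$. We call this parameter the *skeleton*.

A set of inputs is *exposed* if, for some $c$, carrier $c$ is active on it in all layers $2,\dots,L$. For a hidden neuron $\nu$, let $J_\nu$ be the set of coordinates of the preceding layer that are joined to $\nu$ by a non-table weight.

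**Definition 3.3.** A parameter is *anchored* if the following hold.

1. For every hidden neuron $\nu$, there are $|J_\nu|$ exposed closed balls on each of which $z_\nu$ takes both signs and the predecessors outside $J_\nu$ are inactive. For any choice of one point $x$ from each ball, the vectors $(a_i(x))_{i\in J_\nu}$ are affinely independent.
2. There are $n+1$ exposed points at which the vectors $a^{(L)}(x)$ are affinely independent.

This is an open condition on the parameter.

**Lemma 3.4.** *The skeleton is anchored. The balls for layers $\ell\ge4$ and the points in condition 2 can be chosen independently of $R$ inside $(0,12)^2\times\mathbb R^{d-2}$.*

*Proof.* By (2), the set $\{x_c>1/4\}$ is exposed for each $c$. Every first-layer hyperplane meets one of these two sets, which settles the first layer.

Let $\nu$ lie in layer $\ell\ge2$. We work in the $(x_1,x_2)$-plane, on the square $(\sigma_{\ell-1},R')^2$, where $\sigma_1=-\infty$. On this square $p^{(\ell-1)}=p^{(\ell)}=(x_1,x_2)$, and both carriers of layer $\ell-1$ are active. Each neuron of layers $\ell-1$ and $\ell$ thus has an affine preactivation there, and hence a zero line.

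Two ordinary lines of opposite parity meet at a point whose coordinates exceed $89/99$. An ordinary line and a table line meet at a point where the coordinate with coefficient $10$ lies in $(1/3,8/9)$ and the other coordinate exceeds $2$.

If $\nu$ is not a carrier, let $\Gamma$ be the part of its line in $(1/4,12)^2$. If $\nu$ is a carrier, let $\Gamma$ be the part where the free coordinate lies in $(1/4,12)$, or in $(1/4,R')$ when $\ell=2$. In each case, $\Gamma$ is exposed and crosses the line of every non-carrier in $J_\nu$.

These crossing points are distinct. Indeed, two such lines are parallel unless one is ordinary and the other is a table line. In that case $\nu$ is not a table neuron. By the bounds above, their common point lies on no carrier line and on no ordinary line of layer $\ell$.

Along $\Gamma$, the constant $1$ and the two preceding carriers span the affine functions. Each other member of $J_\nu$ has its own breakpoint. So $1$ and $(a_i)_{i\in J_\nu}$ span a space of dimension $|J_\nu|$, and $\Gamma$ contains $|J_\nu|$ points with affinely independent activation vectors. If $\nu$ is a table neuron, its table predecessors are inactive on $\Gamma$, by the choice of the ranges $(3,4)$ and $(6,7)$. Small balls around these points satisfy condition 1.

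Finally, the functions $1,a^{(L)}_1,\dots,a^{(L)}_n$ are linearly independent on $(1/4,12)^2$, since the non-carriers have distinct break lines there. This gives condition 2. ∎

### 3.3 Embedding a Program

**Proposition 3.5.** *Suppose that the program hides $Y$ and has no active table neuron at $t=0$. Then $\mathcal A(n,L)$ has a nonempty open set $U$ of parameters with the following property. For every $\theta\in U$, the set $\mathcal S(\theta)$ contains a smooth submanifold of $\Sigma$ that is diffeomorphic to $Y$, contains $\hat\theta$, is open in $\mathcal S(\theta)$, and consists of pairwise inequivalent parameters.*

Since $Y$ is compact, this submanifold is a union of components of $\mathcal S(\theta)$. Note also that the hypothesis at $t=0$ does not depend on the table weights, because they multiply zeros there.

*Proof.* Let $\delta$ be the level, and let $O$ be a bounded neighborhood of $Y$.

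**Inserting the program.** Let $\mathsf t$ serve as the input of the program. Let each unit neuron after $\mathsf o$ copy the preceding one, and replace each bias of the program by a weight from the preceding unit neuron. This gives a bias-free network with matrices $V^{(4)},\dots,V^{(L-1)}$, which we pad with zeros. We modify the skeleton in three ways.

- Add $\varepsilon V^{(\ell)}$ to $W^{(\ell)}$, and give the edge $\mathsf g\to\mathsf h$ the weight $-\varepsilon$.
- Add $\beta$ to all weights into $\mathsf r$. Subtract $\beta$ from all other weights into layer $2$, and from all weights into layer $L-1$ except those into $\mathsf g$.
- Give the edge $\mathsf r\to\mathsf t$ the weight $\kappa$.

We choose the positive constants in the order $\varepsilon,R,\beta,\kappa$.

**Choice of $\varepsilon$.** Suppose first that $\beta=\kappa=0$. The value of $\varepsilon$ affects neither the first three layers nor the carriers. On $(0,12)^2\times\mathbb R^{d-2}$, the activations of layer $3$ do not depend on $R$. By Lemma 3.4, we can therefore fix $\varepsilon$ so small that the parameter is anchored for all $R>1$ and $w\in O$. We also require $\varepsilon\|V^{(\ell)}\|_{\infty\to\infty}\le1/200$ on $O$.

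This choice switches off the table weights in the following situation, for any $R,\beta,\kappa$. Feed an arbitrary vector $a^{(2)}\ge0$ with $\kappa a_{\mathsf r}\le1$ into layer $3$, and put
$$\pi=[p^{(3)}_1]_++[p^{(3)}_2]_+.$$
Every activation in layer $3$ other than $a_{\mathsf o}$ is at most $10\pi+1$. For $4\le\ell\le L-2$, equation (2) gives
$$\pi\le p^{(\ell)}_1+p^{(\ell)}_2\le\pi+\tfrac12,\qquad|\lambda(p^{(\ell)})|\le11(1+\pi).$$

Compare with the bias-free network $(\varepsilon V^{(\ell)})_\ell$, given the same $a_{\mathsf o}$ and $a_{\mathsf t}=0$. By homogeneity and the hypothesis at $t=0$, its table preactivations are nonpositive. By induction on the layers, the non-carrier activations of the two networks differ by at most $12(1+\pi)$. Hence every table neuron satisfies
$$z\le\lambda(p^{(\ell)})+\tfrac{12}{200}(1+\pi)<\lambda(p^{(\ell)})+\tfrac1{12}(1+\pi).$$
In even layers, $\lambda\le4-\pi\le-(1+\pi)/6$ when $\pi\ge5$. In odd layers, $\lambda\le\pi-11/2\le-(1+\pi)/12$ when $\pi\le5$. Therefore
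$$\begin{aligned}\pi\ge5&\ \Longrightarrow\ \text{all table neurons in even layers are inactive},\\ \pi\le5&\ \Longrightarrow\ \text{all table neurons in odd layers are inactive}.\end{aligned}\tag{3}$$

**Choice of $R$.** Consider the *ray* of vectors $a^{(2)}$ with $a_{\mathsf r}=r\ge0$ and all other entries zero. On the ray,
$$a_{\mathsf o}=R_0:=11R+\tau_{\mathsf o},\qquad a_{\mathsf t}=[\kappa r-11R-\tau_{\mathsf t}]_+,$$
and the rest of layer $3$ is inactive. All later carriers are inactive. So for $\ell\ge4$, each term $\lambda(p^{(\ell)})$ is a constant independent of $R$. This constant is negative for every ordinary neuron except $\mathsf h$, for which it lies in $(7,11)$. In particular, the neurons with no assigned role are inactive.

Divide the values in layer $\ell$ by $\varepsilon^{\ell-3}R_0$. For large $R$, the unit neurons are active with constant values $1+O(1/R)$. The program neurons then compute the program at $t=a_{\mathsf t}/R_0$, with its biases changed by $O(1/R)$. By Lemma 3.2, this perturbed program hides a manifold $Y_1\subseteq O$ diffeomorphic to $Y$. Fix such an $R$ with $\varepsilon^{L-4}R_0\delta>12/\varepsilon$.

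Regard all of layers $3,\dots,L-2$, with output $z_{\mathsf g}$, as a program $G$ with input $r$. We have shown that, for every $\kappa>0$, it hides $\varepsilon Y_1$ at level $12/\varepsilon$. Its windows lie in $\{\kappa r>1\}$.

**Choice of $\beta$ and $\kappa$.** Fix $w_0\in\varepsilon Y_1$. Choose $\beta$ so small that the parameter with table weights $w_0$ remains anchored. Now all weights into $\mathsf r$ are positive, and all other weights into layer $2$ are negative.

If a neuron of layer $2$ other than $\mathsf r$ is active, then $\|a^{(1)}(x)\|_1$ is bounded. Thus $a^{(2)}(x)$ lies in a fixed box $\mathcal B=[0,r_0]^n$, uniformly under small perturbations of the parameter. Otherwise $a^{(2)}(x)$ lies on the ray. Since $a_{\mathsf r}(x)$ is continuous and unbounded, every point of the ray with $r>r_0$ is attained.

Choose $\kappa\le1/r_0$ so small that the parameter remains anchored. Call the result $\theta_0=(\xi_0,w_0)$.

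**Equality of functions.** We claim that the following hold for all $\xi$ near $\xi_0$ and all table weights in a neighborhood $O'$ of $\varepsilon Y_1$.

- **(B)** For $a^{(2)}\in\mathcal B$, the later activations and the signs of the later preactivations do not depend on the table weights.
- **(R)** On the ray, the output is
$$b^{(L+1)}+W^{(L+1)}_{:,\mathsf h}\big[b_{\mathsf h}-\gamma[G(r)]_+\big]_+,$$
where $-\gamma<0$ is the weight of $\mathsf g\to\mathsf h$, $W^{(L+1)}_{:,\mathsf h}\ne0$, and $0<b_{\mathsf h}/\gamma<12/\varepsilon$.

For (B), the strict inequalities in (3) persist on the two compact parts of $\mathcal B$. Each table edge has an endpoint in a layer of each parity, so the claim follows by induction on the layers.

For (R), note that at $\xi_0$ the norm $\|a^{(L-2)}\|_1$ grows linearly in $r$, because $|G|$ does. Due to $\beta$, every neuron of layer $L-1$ other than $\mathsf g$ then has preactivation at most $-c(1+r)$, for some $c>0$. By (1), these neurons stay inactive under perturbation. Also, $[G]_+$ stays uniformly bounded by (H3). Hence the neurons of layer $L$ other than $\mathsf h$ stay inactive, which proves (R).

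Let $\theta=(\xi,w)$ be near $\theta_0$. By Lemma 3.2, $G_\xi$ hides a manifold $Y_\theta\subseteq O'$ that contains $w$ and is diffeomorphic to $Y$. Every input is mapped into $\mathcal B$ or onto the ray. So (B), (R) and Lemma 3.2 give
$$f_{(\xi,w')}=f_\theta\quad\text{on }\mathbb R^d,\qquad\text{for all }w'\in Y_\theta.$$

**The open set.** Let $U$ be a small neighborhood of $\theta_0$ with a proper algebraic subset removed, so that the following hold on $U$.

- **(G1)** No formal expression is identically zero in $x$. Formal expressions of two different hidden neurons never vanish on a common hyperplane.
- **(G2)** For each hidden neuron and each set of later neurons containing a path from it to the output, the sum of the weight products over all such paths is nonzero.
- **(G3)** The hidden biases are nonzero, and the ratios $W^{(\ell)}_{j1}/b^{(\ell)}_j$ are distinct within each hidden layer.

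Each condition fails only on the zero set of a nonzero polynomial. For (G1), use that the bias of a neuron does not occur in the expressions of other neurons in the same or earlier layers.

**Local rigidity.** Fix $\theta=(\xi,w)\in U$ and $w'\in Y_\theta$. Let $\eta$ be close to $(\xi,w')$, with the same hidden biases and the same function. We show that $\eta\in\{\xi\}\times Y_\theta$.

Take a hidden neuron $\nu$ and one of its balls from Definition 3.3. The zero set of $z_\nu$ separates the ball, so it contains a piece of a hyperplane. By (G1), this piece contains an interior point $x$ of the ball at which $\nu$ is the only critical neuron of $\theta$. Since the ball is exposed, it is mapped into $\mathcal B$. By (B), $\nu$ is also the only critical neuron of $(\xi,w')$ at $x$.

Near $x$, the function $f_\theta$ is an affine map plus $v[z_\nu]_+$, where $v$ is the sum over active paths from $\nu$ to the output. The carriers supply such a path, so $v\ne0$ by (G2). Thus $f_\theta$ is not affine near $x$. For $\eta$ close enough, only $\nu$ can be critical at $x$, and hence $z^\eta_\nu(x)=0$.

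We now induct on the layers. Suppose that the non-table weights of $\eta$ agree with $\xi$ before the layer of $\nu$. By (B), the preceding activations agree at the $|J_\nu|$ points just found. The incoming weights of $\nu$ in both networks therefore solve
$$\sum_{i\in J_\nu}W_{\nu i}\,a_i(x)=-b_\nu$$
at these points. The activation vectors are affinely independent and lie on a hyperplane that misses the origin. So they form a basis, and the weights agree.

Condition 2 of Definition 3.3 then determines the output layer. Thus $\eta=(\xi,w'')$ for some $w''$. The windows of $G$ lie in the attained part of the ray, so (R) and Lemma 3.2 give $w''\in Y_\theta$.

All points of $\{\xi\}\times Y_\theta$ have the same biases, so a single rescaling carries this set into $\Sigma$. By what we have just shown, its image is open in $\mathcal S(\theta)$.

**Inequivalence.** Suppose that a trivial symmetry maps $(\xi,w')$ to $(\xi,w'')$ and acts as the identity before layer $\ell$. The entries $W^{(\ell)}_{j1}$ and $b^{(\ell)}_j$ belong to $\xi$, so (G3) forces it to act as the identity on layer $\ell$. By induction, $w'=w''$. ∎

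## 4 Prescribed Fibers in Minimal Networks

It remains to construct programs. One part of the program imposes the equations of a manifold. The other part makes the output insensitive to multiplying weights by powers of two.

### 4.1 From Manifolds to Equations

We group variables into *blocks* of the form $(x)$ or $(x,y)$. The *readings* of such a block are $x$, or $x$, $y$ and $xy$, respectively.

**Lemma 4.1.** *Every closed connected stably parallelizable smooth manifold $M$ is diffeomorphic to a submanifold $M'$ of a positive orthant with the following properties. It has codimension $2E$ with $E$ even. A map $(F_e^+,F_e^-)_{e\in[E]}$ vanishes on $M'$ and is a submersion there. Each $F_e^\pm$ is an affine function of readings, and each block is used at most once in each pair $(F_e^+,F_e^-)$.*

*Proof.* Embed $M$ in a positive orthant with trivial normal bundle. On a tubular neighborhood, it is the regular zero set of a smooth map. Following Seifert (1936), approximate this map in the $C^1$ norm by a polynomial map $P$. Near $M$, the zero set of $P$ is regular and diffeomorphic to $M$.

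Make each coordinate a block. Process the monomials of degrees $2,\dots,\deg P$ in order of degree, and write each as a product of two earlier monomials. Introduce a block $(x,y)$ with two equations, setting $x$ and $y$ equal to the readings that represent these factors. The reading $xy$ then represents the monomial. Finally, rewrite $P=0$ in terms of readings.

The new equations successively determine the new variables. They therefore replace the manifold by a graph over it and preserve regularity and positivity. Call the resulting equations $F_e^+$. For each $e$, add a fresh block $(x)$ with $F_e^-=x-1$. If $E$ is odd, add one more pair consisting of two equations of this last kind. ∎

### 4.2 The Program

**Proposition 4.2.** *For $M$ as in Lemma 4.1, there is a constant $C$ with the following property. Let $k\ge C$ be even, let $q\ge2$ and $A\ge3$ be integers, and let $H\ge2A+3A/k+C$. Then some program with $H$ hidden layers of width at most $k+4q+C$ has no active table neuron at $t=0$ and hides a disjoint union of*
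$$Q=q^{k^2A(2A-1)}$$
*copies of $M$.*

*Proof.* Take $M'$ and $E$ from Lemma 4.1, and let $C\ge E$.

**The hidden set.** We use tables $T_0,\dots,T_{2A}$ of $k$ neurons each, in consecutive layers. Put $\Delta_h=q^{2A-h}$. A weight from $T_{h-1}$ to $T_h$ is *allowed* if it equals $2^p$ for an integer $0\le p<\Delta_h$. The number of allowed assignments is
$$\prod_{h=1}^{2A}\Delta_h^{k^2}=Q.$$
After these tables, each block receives two or three consecutive layers with one table neuron each. The variables of the block are the weights of this path. The paths are separated from each other and from $T_{2A}$ by layers without table neurons.

Let $Y$ be the product of the set of allowed assignments with $M'$. We work on a small compact neighborhood of $Y$, on which all table weights lie in $(0,W]$ for some $W\ge1$. Fix $\Gamma>2W^2$.

**Windows.** Let $\operatorname{tri}(x)=\operatorname{dist}(x,2\mathbb Z)$, and define
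$$t_0=\min(t,A+E/k^2),\qquad t_1=k\operatorname{tri}(t_0),\qquad t_2=k\operatorname{tri}(t_1),\qquad s=\operatorname{tri}(t_2)-\tfrac12.$$
Then $s=\operatorname{tri}(k^2t_0)-\frac12$. The windows are the $K=Ak^2+E$ components of $\{|s|\le1/4\}$.

On the windows, each of $t_0,t_1,t_2$ has distance at least $1/(4k^2)$ from $\mathbb Z$. So the *address*
$$(\alpha,i,j)=(\lceil t_0\rceil,\lceil t_1\rceil,\lceil t_2\rceil)$$
is constant on each window. The first $Ak^2$ windows take every address in $[A]\times[k]^2$ exactly once. The last $E$ windows have $\alpha=A+1$ and $j=1,\dots,E$.

On each window, the functions $u_\pm=\frac32\pm s$ take values in $[\frac54,\frac74]$ and form a basis of the affine functions.

**Registers and switches.** A *register* is a quantity $y$ passed from layer to layer by an always active neuron $[y+B]_+$, with $B$ large. A linear combination of other activations may be added to it at each step. We use a bounded number of registers. The first layer computes $t_0$ and $t-t_0\ge0$ from $[t+1]_+$ and $[t-A-E/k^2]_+$. All other registers depend continuously on $t_0$ and the table weights, so they are bounded.

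Let $\Omega$ be the union of the windows and $\{0\}$. Let $x,y$ be affine functions of the preceding layer, and suppose that $x\ne c$ on $\Omega$. For large $B$, the *switch*
$$[B(x-c)+y]_+-[B(x-c)]_+$$
equals $y\,\mathbf 1[x>c]$ on $\Omega$, and neither of its neurons is critical there.

We compute $t_1,t_2,s$ as linear combinations of their predecessors and of ramps $[x-c]_+$ with $c\in\mathbb Z$. We compute $\alpha,i,i^2,j,j^2$ using switches with $y=1$ and thresholds in $\mathbb Z+1/(8k^2)$. At $t=0$, these five registers vanish. With $k$ working neurons per layer, this stage takes $3A/k+O(1)$ layers.

**Reading the tables.** Put $i_h=i$ for even $h$ and $i_h=j$ for odd $h$. Neuron $r\in[k]$ of $T_h$ has preactivation
$$\sum_{r'}w^{h}_{rr'}\,a_{h-1,r'}+\gamma_h-\Gamma(i_h-r)^2,$$
where the sum is absent for $h=0$. The square is affine in the registers. For $\alpha\in[A]$, the control signal is
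$$\gamma_h=\begin{cases}u_+&h=\alpha-1,\\ u_-&h=A+\alpha-1,\\ 0&h\in\{\alpha,A+\alpha\},\\ -\Gamma&\text{otherwise.}\end{cases}$$
For $\alpha\notin[A]$, we set $\gamma_h=-\Gamma$. A bounded number of switches in the preceding layer computes $\gamma_h$.

Consider a window with $\alpha\in[A]$. Exactly one neuron of $T_{\alpha-1}$ is active, with value $u_+$. Exactly one neuron of $T_\alpha$ is active, with value $w_+u_+$, where $w_+$ is the weight joining the two. The choice of $\Gamma$ makes the next table inactive. Since $A\ge3$, the same happens independently in $T_{A+\alpha-1}$ and $T_{A+\alpha}$, giving a value $w_-u_-$. All other neurons of these tables are inactive. Each weight between the tables is read by exactly one window.

**Erasing the exponents.** Two registers $y_\pm$ start at zero. In the layer after $T_h$, for $h\in[2A]$, we apply to both registers the map
$$\varphi_h(y)=y+\sum_{c=1}^{q-1}\big(2^{-c\Delta_h}-2^{-(c-1)\Delta_h}\big)\,y\,\mathbf 1[y>2^{c\Delta_h}].$$
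This takes $4(q-1)$ neurons. In the same layer, a bounded number of switches adds $\sum_r a_{h,r}$ to $y_+$ if $h=\alpha$, and to $y_-$ if $h=A+\alpha$.

For $1<u<2$ and an integer $0\le p<q\Delta_h$, we have
$$\varphi_h(2^pu)=2^{\,p\bmod\Delta_h}\,u.$$
So for allowed weights, after step $h$ each register is $0$ or $2^pu_\pm$ with $0\le p<\Delta_h$. No threshold is ever attained. Since $\Delta_{2A}=1$, the final exponent is zero. More generally, if $w_\pm$ is near the allowed value $2^{p_\pm}$, then the final value is
$$y_\pm=2^{-p_\pm}w_\pm u_\pm.\tag{4}$$
On the last $E$ windows, both registers are still zero at this point.

**Reading the equations.** Compute the register $e=j\,\mathbf 1[\alpha>A+\frac12]$, which takes values in $\{0,\dots,E\}$ on $\Omega$. Each table neuron of a block receives its table input plus a control, selected by switches on $e$.

For a block $(x,y)$ and $u\in\{u_+,u_-\}$, the controls
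$$(u,0,-\Gamma),\qquad(-\Gamma,u,0),\qquad(u,0,0)$$
produce the activations $xu$, $yu$ and $xyu$, respectively. For a block $(x)$, the controls $(u,0)$ produce $xu$. Unused blocks receive $-\Gamma$ throughout, as do all blocks when $e=0$. In each case, no table neuron is critical.

Each block is needed at most once for each $e$. So $O(E)$ switches per layer can add these values to the registers with the required coefficients, together with the required multiples of $u_\pm$. On the window with $e\ge1$, we obtain
$$y_\pm=(1+F_e^\pm)\,u_\pm.\tag{5}$$
For $e=0$, nothing is added.

**The output.** Pad with layers that only carry registers, and set
$$g=\Lambda s+(y_++y_--3)-(t-t_0).$$
We have checked (H1) along the way. By (4) and (5), on each window
$$g=\Lambda s+\psi_+u_++\psi_-u_-,$$
where $\psi_\pm$ is $2^{-p_\pm}w_\pm-1$ or $F_e^\pm$. These $2K$ functions are regular local defining equations for $Y$, which gives (H2). Since $y_\pm$ are bounded, (H3) holds at level $1$ for large $\Lambda$. At $t=0$ all controls equal $-\Gamma$, so no table neuron is active. The stated bounds on width and depth follow from the counts above. ∎

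### 4.3 Minimality and the Number of Components

**Theorem 4.3.** *Let $M$ be a closed connected stably parallelizable smooth manifold. There is a constant $C_M$ such that, for all $d\ge2$, $m\ge1$ and $n,L\ge C_M$, the architecture $\mathcal A(n,L)$ has a nonempty open set $U$ with the following properties.*

1. *Every $\theta\in U$ is minimal.*
2. *For every $\theta\in U$, the set $\mathcal S(\theta)$ has $Q$ components that are smooth submanifolds diffeomorphic to $M$, and $Z(\theta)$ is one of them. No two distinct points of their union are equivalent.*
3. *We have $\log Q\ge cN^2\log n$ for an absolute constant $c>0$. As $\min(n,L)\to\infty$,*
$$\log Q\ge\big(\tfrac12-o(1)\big)N^2\log n.$$

*Proof.* Take $C$ from Proposition 4.2 and put $q=\lfloor n/\log n\rfloor$. Let $k$ be the largest even integer with $k+4q+C\le n-3$. Let $A$ be the largest integer with $2A+3A/k+C\le L-5$.

For large $C_M$, we have $k\ge n/2$, $A\ge L/3$ and $q\ge\sqrt n$. As $\min(n,L)\to\infty$, we have $k\sim n$, $2A\sim L$ and $\log q\sim\log n$. Propositions 4.2 and 3.5 give an open set satisfying claims 2 and 3.

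We may assume $C_M\ge\dim M$. By Lemma 2.2, every transcendental point of this open set is minimal. Minimality is a semialgebraic property, so it holds on a dense open subset. ∎

**Corollary 4.4.** *Let $d\ge2$ and $m\ge1$, and let $n,L$ exceed an absolute constant. Then $\mathcal A(n,L)$ has a nonempty open set of minimal parameters at which the Jacobian on a finite input set has the maximal rank $D$, and whose entire fibers consist of finitely many, but at least $Q$, equivalence classes. Here $Q$ satisfies the bounds of Theorem 4.3.*

*Proof.* Take $M$ to be a point. For transcendental $\theta\in U$, Lemma 2.1 gives $\rho=D$ and Jacobian rank $D$. By Lemma 2.2, $\mathcal S(\theta)$ is finite and all realizations have nonzero hidden biases. These last two properties are semialgebraic, so they hold on a dense open subset of $U$. The rank condition persists near any transcendental point of that subset. ∎

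## 5 Optimality of the Construction

### 5.1 A Topological Obstruction

Say that a topological space *persists* if, in some architecture, it is homeomorphic to $Z(\theta)$ for all $\theta$ in a nonempty open set. We assume neither minimality nor any regularity of the realization map along $Z(\theta)$.

**Theorem 5.1.** *A closed connected topological manifold $M$ persists if and only if it is homeomorphic to a stably parallelizable smooth manifold.*

*Proof.* Sufficiency is Theorem 4.3. For necessity, suppose that $M$ persists on an open set $U$.

The equivalence relation $f_\eta=f_{\eta'}$ on $\Sigma$ is semialgebraic, so it has a semialgebraic set $B$ of representatives. Put
$$\mathcal E=\{(b,\eta)\in B\times\Sigma:f_b=f_\eta\}.$$
The projection $\mathcal E\to\Sigma$ is a continuous bijection. By Hardt's triviality theorem (Bochnak et al., 1998, Section 9.3), $B$ is a finite union of cells $B_i\cong\mathbb R^{j_i}$ over each of which $\mathcal E\to B$ is semialgebraically homeomorphic to a product.

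Hence $\Sigma$ is covered by the images of finitely many continuous semialgebraic injections $B_i\times Z\to\Sigma$. Each of them maps every slice $\{b\}\times Z$ homeomorphically onto a fiber component. One image meets the open set $\{\hat\theta:\theta\in U\}$ in dimension $D$. For that image, $Z\cong M$ and $j_i+\dim M=D$. By invariance of domain,
$$M\times\mathbb R^{j_i}\ \text{is homeomorphic to an open subset of }\mathbb R^D.\tag{6}$$
In particular, $M$ is orientable. We distinguish three cases.

If $\dim M\le3$, then $M$ is smoothable, and every orientable smooth manifold of such dimension is stably parallelizable.

If $\dim M\ge5$, we use the product structure theorem of Kirby and Siebenmann (1977, Essay I). It implies that every smooth structure on $M\times\mathbb R^j$ is diffeomorphic to the product of $\mathbb R^j$ with a smooth structure on $M$. The structure given by (6) is parallelizable, so the resulting structure on $M$ is stably parallelizable.

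If $\dim M=4$, then $M$ is triangulable, being homeomorphic to a compact semialgebraic set. By the three-dimensional Poincaré theorem, a triangulated four-manifold is PL, and hence smoothable. Stiefel–Whitney classes and rational Pontryagin classes are topological invariants, the latter by Novikov (1965). So (6) gives $w_1=w_2=0$, and it gives $p_1=0$ in $H^4(M;\mathbb Z)\cong\mathbb Z$. A closed smooth four-manifold with these three classes zero is stably parallelizable. ∎

For example, the Klein bottle, $\mathbb{RP}^2$ and $\mathbb{CP}^2$ do not persist in any architecture.

### 5.2 An Upper Bound on the Number of Components

We use two published bounds. First, $\mu\ge v$ polynomials of degree at most $\Delta$ in $v$ variables have at most $2(2\mathrm e\mu\Delta/v)^v$ positivity patterns (Warren's bound, in the form used by Bartlett et al., 2019). Second, an algebraic subset of $\mathbb R^v$ defined in degree at most $\Delta$ has at most $(2\Delta)^v$ components (Milnor, 1964).

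**Theorem 5.2.** *Let $d,m\le n$ and $n,L\ge2$. For almost every parameter $\theta$ of $\mathcal A(n,L)$, the number $Q'$ of components of $\mathcal S(\theta)$ that are closed topological manifolds of dimension $\dim Z(\theta)$ satisfies*
$$Q'\le\exp\!\big(O(N^2\min(n,\log N))\big).$$
*As $\min(n,L)\to\infty$, it satisfies $Q'\le N^{(1/2+o(1))N^2}$.*

*Proof.* Let $\theta$ be transcendental and let $Z$ be such a component. By Lemma 2.1, $Z$ meets the manifold $X^\circ$ and has the same dimension. The intersection $Z\cap X^\circ$ is closed in $X^\circ$ by compactness, and open by invariance of domain. So $Z$ contains a component of $X^\circ$, and it suffices to count those.

Fix the signs of the biases and the activation patterns at $x_1,\dots,x_\rho$. The corresponding part of $X^\circ$ is a union of components of $\{P=y,\ \prod z\ne0\}$, where the product runs over the $\rho N$ formal preactivations. Adjoin a variable for the inverse of this product. Milnor's bound then gives at most $(2DNL+2)^{D+1}$ components. Therefore
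$$Q'\le2^N(2DNL+2)^{D+1}\,\Pi=\exp\!\big(O(n^2L\log N)\big)\,\Pi,$$
where $\Pi$ is the number of activation patterns that occur on these points.

We have $\rho\le D\le(L+1)n(n+1)$. Given the patterns before layer $\ell$, the preactivations of layer $\ell$ are at most $(L+1)n^2(n+1)$ polynomials of degree at most $\ell$ in at most $\ell n(n+1)$ variables. Warren's bound gives
$$\Pi\le\prod_{\ell=1}^L2\big(2\mathrm e(L+1)n\big)^{\ell n(n+1)}=2^L\big(2\mathrm e(L+1)n\big)^{n(n+1)L(L+1)/2}.$$
Trivially, we also have $\Pi\le2^{DN}$. These two estimates give both claims. ∎

For fixed $M$, and for $2\le d\le n$ and $m\le n$, Theorems 4.3 and 5.2 determine the largest number of copies of $M$ that can accompany $Z(\theta)\cong M$ on an open set. Its logarithm is:

- $(\frac12+o(1))N^2\log n$ when $n,L\to\infty$ with $L=n^{o(1)}$;
- $\Theta(N^2\log n)$ when $n,L\ge C_M$ and $L$ is at most polynomial in $n$;
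- $\Theta(L^2)$ for each fixed $n\ge C_M$, as $L\to\infty$.

In particular, these are the sizes of the largest finite fibers that occur on open sets.

## 6 Open Questions

1. **The Entire Fiber:** Theorem 4.3 prescribes components of the fiber and does not exclude others. Can the entire fiber, modulo trivial symmetries, be a single copy of $M$?

2. **Small Depth:** Our depth grows with the complexity of $M$. What is the least depth, if there is one, at which all stably parallelizable manifolds persist?

3. **Very Deep Networks:** The exponents in our two bounds differ by the factor $\log N/\log n$. The same gap appears in the VC-dimension bounds of Bartlett et al. (2019). Which logarithm is correct?

4. **Size of the Open Set:** Our construction uses very large weights and gives no useful estimate of the volume of $U$. Which fibers persist when the weights are bounded and the perturbation radius is inverse polynomial in $N$?
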